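# On the extension of monotone and paramonotone operators beyond the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circumcentered direct methods for variational inequalities evaluate the operator at infeasible points, although their hypotheses demand monotonicity only on the feasible set. We ask when such an operator is the restriction of a continuous operator that is monotone everywhere. For continuous paramonotone operators on compact sets this is always so, by a generalization of Kirszbraun's theorem that preserves a modulus of paramonotonicity exactly. For monotone operators we give a necessary and sufficient condition on arbitrary subsets of $\mathbb R^n$. For $n\ge2$, all continuous monotone operators on a compact convex set extend if and only if its boundary contains no segment. On intersections of ellipsoids, Lipschitz monotone operators have locally $1/2$-Hölder monotone extensions, and the exponent is optimal. Finally, we determine the exact regularity needed by the explicit circumcenter method when the operator is monotone only on the feasible set.

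## 1. Introduction

### 1.1. Variational inequalities

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a continuous operator $F$, the problem $\operatorname{VIP}(F,C)$ asks for $x^*\in C$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in C$. Its solution set $\operatorname{SOL}(F,C)$ depends only on the restriction of $F$ to $C$.

**Definition 1.1.** Consider a nonempty set $K\subset\mathbb R^n$ and $F:K\to\mathbb R^n$.

1. $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in K$.
2. A set $S\subset K$ is *neutral* if $\langle F(x)-F(y),x-y\rangle=0$ for all $x,y\in S$.
3. $F$ is *paramonotone* if it is monotone and constant on each neutral set (see [13]).

We use the same terms in Hilbert spaces.

### 1.2. Direct methods and infeasible iterates

The direct methods in [12, 5, 6] replace the projection $P_C$ by projections onto halfspaces containing $C$. Behling, Bello-Cruz, Iusem, Liu and Santos [4] accelerate them with circumcenters. Their assumptions are that $F$ is continuous on $\mathbb R^n$ and monotone, or paramonotone, *on $C$*. The iterates leave $C$, however, and the analysis of the monotone case applies monotonicity at those iterates. This suggests the following question.

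> Can a continuous operator that is monotone on $C$ be redefined outside $C$ so that it becomes continuous and monotone on $\mathbb R^n$?

The answer can be negative even for polynomial operators.

**Example 1.2.** Let $F(x)=(2x_1x_2,-x_1^2)$, the saddle operator of the Lagrangian term $x_2x_1^2$. Since
$$\langle F(x)-F(y),x-y\rangle=(x_1-y_1)^2(x_2+y_2),$$
$F$ is monotone on $C=[-1,1]\times[0,1]$. Let $G:\mathbb R^2\to\mathbb R^2$ be monotone and equal to $F$ on $C$. Adding the monotonicity inequalities between $(0,-t)$ and $(\pm1,0)$ gives $G_2(0,-t)\le-1$ for all $t>0$. As $G(0)=0$, $G$ is discontinuous.

### 1.3. Known extension theorems

The theorems of Minty [16] and Debrunner and Flor [10] produce monotone extensions that are in general set-valued or discontinuous. Kirszbraun's theorem gives a continuous one when $\langle F(x)-F(y),x-y\rangle\ge c\|F(x)-F(y)\|^2$ for some $c>0$; see [17, 3].

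For gradients, Azagra and Mudarra [1] characterized the $1$-jets on compact sets that have a convex $C^1$ extension; see [18] for recent sharp results. Their condition $(CW^1)$ is the analogue of paramonotonicity for jets. It holds automatically on convex bodies [1, Lemma 2.1], in contrast with Example 1.2. Their constructions use convex envelopes and therefore need a potential.

Kirchheim, Spadaro and Székelyhidi [14, Section 4] described the set on which all nonexpansive extensions of a map with compact domain agree. By averaging countably many extensions, they obtained one that is locally a strict contraction elsewhere. We borrow this averaging idea. For compact graphs, Theorem 4.1 and Lemma 4.3 below are essentially their results in Minty's coordinates. Unbounded graphs require a further argument.

### 1.4. Our contributions

To our knowledge, the following results are new.

1. The inequality $\langle F(x)-F(y),x-y\rangle\ge\psi(\|F(x)-F(y)\|^2)$, with $\psi$ convex and vanishing only at $0$, extends from any subset of a Hilbert space with the same $\psi$ (Theorem 3.2). Linear $\psi$ is Kirszbraun's theorem. It follows that every continuous paramonotone operator on a compact set extends (Corollary 3.3).
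2. We characterize the restrictions of continuous monotone operators to arbitrary subsets of $\mathbb R^n$ (Theorem 4.2). On compact sets it suffices to test $n+1$ points at a time (Theorem 4.4).
3. We identify the compact convex sets from which all continuous monotone operators extend (Corollary 4.5). For the feasible sets used in the experiments of [4], we find the optimal Hölder exponent (Theorem 4.6).
4. If $F$ is not redefined, the explicit circumcenter method of [4] can fail to converge under the assumptions stated there. We give the sharp additional condition (Theorem 5.2).

## 2. Preliminaries

For $p=(x,u)$ and $p'=(x',u')$, write
$$q(p)=\langle x,u\rangle,\qquad [p,p']=\langle x,u'\rangle+\langle x',u\rangle .$$
The form $[\cdot,\cdot]$ is symmetric and nondegenerate, and $q(p+p')=q(p)+[p,p']+q(p')$. A set of pairs is *monotone* if $q(p-p')\ge0$ for any two of its elements, and *neutral* if equality always holds. For a finite convex combination $\bar p=\sum_i\lambda_ip_i$ and any $p$, expansion gives
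$$\sum_i\lambda_i\,q(p_i-p)=q(\bar p-p)+\frac12\sum_{i,j}\lambda_i\lambda_j\,q(p_i-p_j).\tag{2.1}$$

Recall that $J$ is *firmly nonexpansive* if $\langle Jz-Jz',z-z'\rangle\ge\|Jz-Jz'\|^2$ for all $z,z'$. We put $p_J(z)=(Jz,z-Jz)$.

**Proposition 2.1.**

1. Every monotone subset of $\mathbb R^n\times\mathbb R^n$ lies in a maximal one.
2. The maximal monotone sets are exactly the sets $p_J(\mathbb R^n)$ with $J:\mathbb R^n\to\mathbb R^n$ firmly nonexpansive.
3. A monotone map $G:\mathbb R^n\to\mathbb R^n$ is continuous if and only if its graph is maximal monotone.

*Proof.* See [2, Chapters 20, 21 and 23]. ∎

**Proposition 2.2.** Let $D$ be a nonempty convex set in a Euclidean space, with relative interior $\operatorname{ri}D$.

1. If $p\in D$, $p'\in\operatorname{ri}D$ and $0<t\le1$, then $(1-t)p+tp'\in\operatorname{ri}D$.
2. $\pi(\operatorname{ri}D)=\operatorname{ri}\pi(D)$ for every linear map $\pi$.
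3. Every finite convex function on $D$ is continuous on $\operatorname{ri}D$.

*Proof.* See [20, Theorems 6.1, 6.6 and 10.1]. ∎

## 3. Extension of paramonotone operators

In this section $\mathcal H$ is a real Hilbert space. A *gauge* is a convex function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A gauge is continuous and increasing, and $\psi(t)/t$ is nondecreasing.

We begin with a moment inequality. Related inequalities for powers appear in [8].

**Lemma 3.1.** For every gauge $\psi$ and every finite convex combination $\bar u=\sum_i\lambda_iu_i$ in $\mathcal H$,
$$\sum_i\lambda_i\,\psi(\|u_i-\bar u\|^2)\le\frac12\sum_{i,j}\lambda_i\lambda_j\,\psi(\|u_i-u_j\|^2).$$

*Proof.* Only finitely many values of $\psi$ occur, so we may replace it by a piecewise linear interpolant. This is a nonnegative combination of the functions $t\mapsto t-\min\{t,s\}$ with $s\ge0$.

Let $X,X'$ be independent, each taking the value $u_i-\bar u$ with probability $\lambda_i$. Since $\mathbb E\|X-X'\|^2=2\,\mathbb E\|X\|^2$, it suffices to show that
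$$\mathbb E\min\{\|X-X'\|^2,s\}\le2\,\mathbb E\min\{\|X\|^2,s\}.\tag{3.1}$$
Let $\chi,\chi'$ be the indicators of $\|X\|^2\le s$ and $\|X'\|^2\le s$. Then
$$\min\{\|X-X'\|^2,s\}\le\chi\chi'\|X-X'\|^2+s(1-\chi)+s(1-\chi').$$
By independence,
$$\mathbb E\big[\chi\chi'\|X-X'\|^2\big]=2\,\mathbb E[\chi]\,\mathbb E\big[\chi\|X\|^2\big]-2\|\mathbb E[\chi X]\|^2\le2\,\mathbb E\big[\chi\|X\|^2\big].$$
These two estimates give (3.1). ∎

**Theorem 3.2.** Let $K\subset\mathcal H$ be nonempty and let $\psi$ be a gauge. Suppose that $F:K\to\mathcal H$ satisfies
$$\langle F(x)-F(y),x-y\rangle\ge\psi(\|F(x)-F(y)\|^2)\tag{3.2}$$
for all $x,y\in K$. Then $F$ has an extension that satisfies (3.2) on all of $\mathcal H$ and takes values in $Q=\overline{\operatorname{conv}}\,F(K)$. This extension is paramonotone and uniformly continuous.

*Proof.* We follow the classical one-point scheme, as in [17]. By Zorn's lemma, it suffices to extend a $Q$-valued map satisfying (3.2) to one more point $z$. For $x$ in its domain, define
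$$h_x(v)=\psi(\|v-F(x)\|^2)-\langle v-F(x),z-x\rangle,\qquad E_x=\{v\in Q:h_x(v)\le0\}.$$
We need a point common to all the $E_x$. These sets are closed and convex. They are bounded because $\psi(t)\ge\psi(1)t$ for $t\ge1$. By weak compactness, it suffices to treat finitely many points $x_i$.

Put $u_i=F(x_i)$ and take any convex combination $\bar u=\sum_i\lambda_iu_i$. Using (2.1) with $p=(z,\bar u)$, then (3.2) and Lemma 3.1, we get
$$\sum_i\lambda_i\langle\bar u-u_i,z-x_i\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,x_i-x_j\rangle\ge\sum_i\lambda_i\psi(\|u_i-\bar u\|^2).$$
Thus $\sum_i\lambda_ih_{x_i}(\bar u)\le0$. The minimax theorem, with $v$ ranging over $\operatorname{conv}\{u_i\}$, yields
$$\min_v\max_ih_{x_i}(v)=\max_\lambda\min_v\sum_i\lambda_ih_{x_i}(v)\le0,$$
as required.

Paramonotonicity is immediate from (3.2). If $d=\|F(x)-F(y)\|>0$, then (3.2) gives $\|x-y\|\ge\psi(d^2)/d$. The right-hand side is positive and increasing in $d$, which proves uniform continuity. ∎

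**Corollary 3.3.** Every continuous paramonotone operator $F$ on a nonempty compact set $K\subset\mathcal H$ has a uniformly continuous paramonotone extension to $\mathcal H$ with values in $\overline{\operatorname{conv}}\,F(K)$.

*Proof.* Define, with $\inf\emptyset=\infty$,
$$m(t)=\inf\{\langle F(x)-F(y),x-y\rangle:\ x,y\in K,\ \|F(x)-F(y)\|^2\ge t\}.$$
This function is nondecreasing. By compactness and paramonotonicity, it is positive for $t>0$. Take $M>(\operatorname{diam}F(K))^2$. Then $\psi(t)=M^{-1}\int_0^t\min\{1,m(s)\}\,ds$ is a gauge with $\psi\le m$ on $[0,M]$. Hence (3.2) holds and Theorem 3.2 applies. ∎

**Remark 3.4.**

1. For $r\ge2$ and $c>0$, the inequality $\langle F(x)-F(y),x-y\rangle\ge c\|F(x)-F(y)\|^r$ extends with the same $c$. This fails for $1<r<2$, since an extension would be Hölder continuous with exponent $1/(r-1)>1$, hence constant.
2. Applying Theorem 3.2 to the inverse shows that a uniformly monotone operator with modulus $\psi(t^2)$ has a maximal monotone, possibly set-valued, extension with the same modulus.
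3. The coerciveness condition of [4] asks that $\langle F(x),x-\hat z\rangle\ge0$ outside a bounded set, for some $\hat z\in C$. For bounded $C$ it can be imposed on any continuous monotone extension $G$ by adding $I-P_B$, where $B\supset C$ is a closed ball. This preserves paramonotonicity, and
$$\langle G(x)+x-P_Bx,\,x-\hat z\rangle\ge\langle G(\hat z),x-\hat z\rangle+\operatorname{dist}(x,B)^2.$$

## 4. Extension of monotone operators

### 4.1. Arbitrary sets

Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be nonempty and monotone. Its *monotone closure* $\widehat\Gamma$, studied in [15], is the intersection of all maximal monotone sets containing $\Gamma$. Define
$$\Phi(p)=\sup_{\gamma\in\Gamma}\{-q(p-\gamma)\},\qquad \varphi(p)=\Phi(p)+q(p)=\sup_{\gamma\in\Gamma}\{[p,\gamma]-q(\gamma)\}.$$
The convex function $\varphi$ is the Fitzpatrick function [11].

Put $\pi(x,u)=x+u$ and $N=\ker\pi=\{(s,-s):s\in\mathbb R^n\}$. Orthogonal complements will refer to $[\cdot,\cdot]$, so that $N^\perp=\{(s,s):s\in\mathbb R^n\}$. Since $q(s,-s)=-\|s\|^2$, the function $\Phi$ is strictly convex on each fiber of $\pi$, where finite.

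Let $\mathcal J$ be the set of firmly nonexpansive $J:\mathbb R^n\to\mathbb R^n$ with $J(x+u)=x$ for all $(x,u)\in\Gamma$. By Proposition 2.1,
$$V(z):=\{p_J(z):J\in\mathcal J\}=\{p:\pi(p)=z,\ \Phi(p)\le0\}.$$
This set is convex, and $p\in\widehat\Gamma$ if and only if $V(\pi(p))=\{p\}$.

The next theorem gives an extension whose neutral pairs are all translates of unavoidable ones. Translates cannot be excluded. For instance, if $\Gamma$ is the graph of the zero map on a line, every maximal extension is invariant under translations along that line.

**Theorem 4.1.** There is a maximal monotone set $A\supset\Gamma$ such that
$$p,p'\in A,\quad q(p-p')=0\quad\Longrightarrow\quad p-p'\in\widehat\Gamma-\widehat\Gamma.\tag{4.1}$$
If for every $y\in\mathbb R^n$ there is $v$ with $\Phi(y,v)\le0$, then $A$ can be chosen with domain $\mathbb R^n$.

*Proof.* After a translation, $0\in\Gamma$, so every element of $\mathcal J$ fixes $0$. Let $D=\operatorname{dom}\varphi$ and $W=\operatorname{aff}D$. Every maximal monotone extension of $\Gamma$ lies in $D$. Thus $W$ is a linear subspace and $\pi(D)=\mathbb R^n$.

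*Step 1: averaging.* The set $\mathcal J$ is separable for locally uniform convergence. Take any dense sequence $\{J_j\}_{j\ge1}$ in it, and put $J=\sum_j2^{-j}J_j$. For $z,z'\in\mathbb R^n$, write $d_j=J_jz-J_jz'$ and $d=Jz-Jz'$. Then
$$q\big(p_J(z)-p_J(z')\big)=\sum_j2^{-j}\Big(q\big(p_{J_j}(z)-p_{J_j}(z')\big)+\|d_j-d\|^2\Big).\tag{4.2}$$
Hence $J\in\mathcal J$. We set $A=p_J(\mathbb R^n)$.

Suppose that $\delta=p_J(z)-p_J(z')$ satisfies $q(\delta)=0$. By (4.2), $d_j=d$ for all $j$. By density,
$$p_{J'}(z)-p_{J'}(z')=\delta\qquad\text{for all }J'\in\mathcal J.\tag{4.3}$$
In particular, $V(z)=V(z')+\delta$. If these sets are singletons, both points lie in $\widehat\Gamma$ and (4.1) holds for this pair. Assume from now on that they are not.

*Step 2: $[\delta,e]=0$ for all $e\in V(z)-V(z)$.* Otherwise there are $p,\,p+e\in V(z)$ with $[\delta,e]>0$. For small $t>0$ we have $p+te\in V(z)$, $p-\delta\in V(z')$ and
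$$q(\delta+te)=t[\delta,e]+t^2q(e)>0.$$
Thus $\Gamma\cup\{p+te,\,p-\delta\}$ is monotone. Any maximal monotone set containing it contradicts (4.3).

*Step 3: $\delta\in(W\cap N)^\perp$.* By strict convexity, the midpoint $p$ of two distinct points of $V(z)$ satisfies $\Phi(p)<0$. By Proposition 2.2, there is $p'\in\operatorname{ri}D$ with $\pi(p')=z$. For small $t>0$, the point $p''=(1-t)p+tp'$ lies in $\operatorname{ri}D$ and satisfies $\Phi(p'')<0$. Continuity on $\operatorname{ri}D$ gives $p''+e\in V(z)$ for all small $e\in W\cap N$. Now Step 2 applies.

*Step 4: $\delta\in\widehat\Gamma$.* Since $(W\cap N)^\perp=W^\perp+N^\perp$, we may write $\delta=\zeta+(s,s)$ with $\zeta\in W^\perp$. As $\Gamma\subset W$, we have $\varphi(\zeta)=\varphi(0)=0$. Hence $\zeta\in W$ and $2q(\zeta)=[\zeta,\zeta]=0$. Also $\delta\in W$, so
$$\|s\|^2=q(\delta-\zeta)=q(\delta)-[\delta,\zeta]+q(\zeta)=0.$$
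Therefore $\delta\in W^\perp$. If $B\supset\Gamma$ is maximal monotone, then $q(b-\delta)=q(b)\ge0$ for all $b\in B$, and so $\delta\in B$. Thus $\delta$ and $0$ both lie in $\widehat\Gamma$, which proves (4.1).

*Step 5: the domain.* Under the additional hypothesis, every $y$ is in the range of some element of $\mathcal J$. Choose the odd terms of $\{J_j\}$ to be dense. Enumerate $\mathbb Z^n$ as $\{w_i\}_{i\ge1}$, and choose $J_{2i}$ and $z_i$ with $J_{2i}z_i=4^iw_i$.

For $e=J_{2i}z-4^iw_i$, firm nonexpansiveness gives
$$\langle e,z\rangle\ge\|e\|^2+\langle e,z_i\rangle\ge-\|z_i\|^2/4.$$
Since $\langle J_jz,z\rangle\ge0$ for all $j$, there are constants $c_i$ with $\langle Jz,z\rangle\ge\langle w_i,z\rangle-c_i$ for all $z$. Hence $\langle Jz,z\rangle/\|z\|\to\infty$ as $\|z\|\to\infty$. By Brouwer's theorem $J$ is onto, and its range is the domain of $A$. ∎

**Theorem 4.2.** Let $F:K\to\mathbb R^n$ be monotone on an arbitrary nonempty set $K\subset\mathbb R^n$, with graph $\Gamma$. Then $F$ has a continuous monotone extension to $\mathbb R^n$ if and only if both of the following hold.

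- (a) $\widehat\Gamma$ is the graph of a single-valued map.
- (b) For each $y\in\mathbb R^n$ there is $v$ with $\langle v-F(x),y-x\rangle\ge0$ for all $x\in K$.

In this case, the extension can be chosen paramonotone if and only if the map in (a) is paramonotone.

*Proof.* The graph of a continuous monotone extension is maximal, so it contains $\widehat\Gamma$. This gives the necessity statements.

Conversely, take $A$ from Theorem 4.1, with domain $\mathbb R^n$. If $(x,u),(x,u')\in A$, then (4.1) gives $(0,u-u')\in\widehat\Gamma-\widehat\Gamma$, so $u=u'$ by (a). By Proposition 2.1, $A$ is the graph of a continuous map. If the map in (a) is paramonotone, then (4.1) shows that each difference $p-p'$ in $A-A$ with $q(p-p')=0$ has zero second component. ∎

### 4.2. Compact sets

For compact graphs the closure is explicit.

**Lemma 4.3.** If $\Gamma$ is compact, then $\widehat\Gamma$ is the union of the convex hulls of the finite neutral subsets of $\Gamma$.

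*Proof.* Let $\bar p=\sum_i\lambda_ip_i$ with $\{p_i\}\subset\Gamma$ neutral, and let $B\supset\Gamma$ be maximal monotone. By (2.1), $q(\bar p-b)=\sum_i\lambda_iq(p_i-b)\ge0$ for all $b\in B$. Hence $\bar p\in B$.

Conversely, let $p\in\widehat\Gamma$. Then $\Phi(p)\le0$, and $\Phi(p+e)>0$ for $e\in N\setminus\{0\}$. Since $\Phi$ is now finite and continuous, $\Phi(p)=0$. Thus $e=0$ minimizes over $N$ the maximum of the compact family of smooth convex functions $e\mapsto-q(p+e-\gamma)$. Consequently, some convex combination of the derivatives of the active functions vanishes.

This gives points $p_i\in\Gamma$ with $q(p_i-p)=0$, and weights $\lambda_i>0$, such that $\bar p-p=(s,s)\in N^\perp$. Identity (2.1) becomes
$$0=\|s\|^2+\frac12\sum_{i,j}\lambda_i\lambda_jq(p_i-p_j).$$
Hence $p=\bar p$ and $\{p_i\}$ is neutral. ∎

**Theorem 4.4.** Let $F$ be continuous and monotone on a nonempty compact set $K\subset\mathbb R^n$. The following are equivalent.

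- (i) $F$ has a continuous monotone extension to $\mathbb R^n$.
- (ii) On each finite neutral set, $F$ agrees with an affine map.
- (iii) The restriction of $F$ to each set of at most $n+1$ points has a continuous monotone extension to $\mathbb R^n$.

If $K$ is convex, they are also equivalent to:

- (iv) $F$ is affine on the segment joining $x$ and $y$ whenever $\{x,y\}$ is neutral.

*Proof.* Statement (ii) says that $\sum_ic_iF(x_i)=0$ for every affine dependence $\sum_ic_i=0$, $\sum_ic_ix_i=0$ on a neutral set.

(i)⇒(ii). Normalize the positive and negative parts of a nonzero dependence. By Lemma 4.3 they give two points of $\widehat\Gamma$ with the same first component. These points coincide by Theorem 4.2.

(ii)⇒(i). Condition (b) is the Debrunner–Flor theorem. It also follows from the one-point argument in Theorem 3.2 with $\psi=0$, because $Q$ is now compact.

To check (a), take $\bar p=(x,u)$ and $\bar p'=(x,u')$ in $\widehat\Gamma$. Write them as combinations of neutral subsets $\{p_i\}$ and $\{p'_j\}$ of $\Gamma$, with positive weights $\lambda_i$ and $\mu_j$. Applying (2.1) twice,
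$$\sum_{i,j}\lambda_i\mu_j\,q(p_i-p_j')=q(\bar p-\bar p')=0.$$
So the union of the two subsets is neutral, and (ii) gives $u=u'$.

(i)⇒(iii) is trivial.

(iii)⇒(ii). Affine dependences are spanned by those of minimal support, which involve at most $n+2$ points. If at most $n+1$ points are involved, apply (i)⇒(ii) to them. Otherwise the points affinely span $\mathbb R^n$. With $v=\sum_ic_iF(x_i)$, neutrality gives, for each $j$,
$$0=\sum_ic_i\langle F(x_i)-F(x_j),x_i-x_j\rangle=\sum_ic_i\langle F(x_i),x_i\rangle-\langle v,x_j\rangle .$$
Thus $\langle v,x_j\rangle$ does not depend on $j$, and $v=0$.

(ii)⇔(iv). Let $K$ be convex and let $S\subset K$ be finite and neutral. If $x$ is a convex combination of all the points of $S$ with positive weights, then (2.1) with $p=(x,F(x))$ shows that $S\cup\{x\}$ is neutral. By continuity, this holds for every $x\in\operatorname{conv}S$. Repeating the argument with $S\cup\{x\}$ shows that $\operatorname{conv}S$ is neutral. The equivalence follows, since a map on a convex set is affine exactly when it is affine on each segment. ∎

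The number $n+1$ is optimal for $n\ge2$. Take an $(n-1)$-simplex in the hyperplane $x_n=0$, with $F=0$ at its vertices and $F=e_n$ at its barycenter. These $n+1$ points form a neutral set violating (ii), while any $n$ of them are affinely independent.

**Corollary 4.5.** Let $n\ge2$ and let $C\subset\mathbb R^n$ be nonempty, compact and convex. Every continuous monotone operator on $C$ has a continuous monotone extension to $\mathbb R^n$ if and only if the boundary of $C$ contains no nondegenerate segment.

*Proof.* Suppose the boundary contains no segment. Let $\{x,y\}$ be neutral with $x\ne y$, and let $0<t<1$. Then $z=(1-t)x+ty$ is interior to $C$. Put $v=(1-t)F(x)+tF(y)$. By (2.1), $\langle F(z+se)-v,e\rangle\ge0$ for every $e$ and all small $s>0$. Letting $s\to0$ gives $F(z)=v$, so (iv) holds.

If the boundary contains a segment, take a supporting hyperplane at its midpoint. After a rigid motion, $C\subset\{x_2\ge0\}$ and the segment lies on the $x_1$-axis. By Example 1.2, $(2x_1x_2,-x_1^2,0,\dots,0)$ is monotone on $C$ and violates (iv). ∎

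### 4.3. The case of intersections of ellipsoids

An ellipsoid is an intersection of closed balls of any sufficiently large fixed radius; see [21]. Hence so is a finite intersection of ellipsoids. For such sets there is an explicit extension.

**Theorem 4.6.** Let $C\neq\emptyset$ be an intersection of closed balls of radius $R$, and let $F$ be monotone and $L$-Lipschitz on $C$. Define $G=F$ on $C$, and
$$G(x)=F(P_Cx)+L\sqrt R\;\frac{x-P_Cx}{\|x-P_Cx\|^{1/2}}\qquad(x\notin C).$$
Then $G$ is monotone on $\mathbb R^n$, and
$$\|G(x)-G(x')\|\le L\|x-x'\|+L\sqrt{2R\|x-x'\|}.$$
On the other hand, there is a Lipschitz monotone operator on a disk with no monotone extension that is locally Hölder continuous with an exponent above $1/2$.

*Proof.* For $y,y'\in C$ and $0<t<1$, the ball with center $(1-t)y+ty'$ and radius $t(1-t)\|y-y'\|^2/(2R)$ lies in each defining ball, hence in $C$. Testing an outer normal $b$ to $C$ at $y$ against this ball and letting $t\to0$ gives
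$$\langle b,y-y'\rangle\ge\frac{\|b\|}{2R}\|y-y'\|^2.\tag{4.4}$$

Write $y=P_Cx$ and $a=x-y=\|b\|b$, so that $G(x)=F(y)+L\sqrt R\,b$. Use primes for $x'$ and $\Delta$ for differences, and put $s=\|b\|+\|b'\|$. The identity
$$\Delta a=\tfrac s2\,\Delta b+\tfrac12(\|b\|-\|b'\|)(b+b')$$
and (4.4) give
$$\|\Delta a\|\le s\|\Delta b\|,\qquad\langle\Delta b,\Delta a\rangle\ge\frac s2\|\Delta b\|^2,\qquad\langle\Delta b,\Delta y\rangle\ge\frac s{2R}\|\Delta y\|^2.$$
Since $\Delta x=\Delta y+\Delta a$ and $\langle F(y)-F(y'),\Delta y\rangle\ge0$,
$$\langle\Delta G,\Delta x\rangle\ge Ls\left(\frac{\|\Delta y\|^2}{2\sqrt R}-\|\Delta y\|\|\Delta b\|+\frac{\sqrt R}2\|\Delta b\|^2\right)\ge0.$$
The continuity estimate follows from $\|\Delta b\|^2\le s\|\Delta b\|\le2\|\Delta a\|\le2\|\Delta x\|$.

For optimality, write $\rho=\|x\|$ in $\mathbb R^2$ and define
$$F(x)=\rho^{-1}\big(x_1x_2,\,-(\rho-x_2)^2\big),\qquad F(0)=0.$$
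This map is positively homogeneous of degree one and smooth away from $0$, so it is Lipschitz. With $c=x_2/\rho$, the symmetric part of its Jacobian is $\operatorname{diag}(c^3,\,2-3c+c^3)$. Hence $F$ is monotone on $\{x_2\ge0\}$, which contains the disk $C=\{\|x\|^2\le x_2\}$.

For $0<\rho\le1/8$, consider the boundary points $(\pm\ell,\rho^2)$ of norm $\rho$. There $F=(\pm\ell\rho,-\rho(1-\rho)^2)$. Let $G$ be any monotone extension of $F|_C$. Averaging the monotonicity inequalities between these two points and $z=(0,-3\rho^2)$ gives
$$\ell^2\rho-4\rho^2\big(G_2(z)+\rho(1-\rho)^2\big)\ge0.$$
As $\ell^2\le\rho^2$, we get $G_2(z)\le-\rho/2$. Therefore $\|G(z)-G(0)\|\ge\sqrt{\|z\|/12}$. ∎

## 5. The explicit circumcenter method with an operator monotone only on $C$

We now study what happens when $F$ keeps its given values outside $C$.

### 5.1. The algorithm

Let $C=\bigcap_{i=1}^m\{g_i\le0\}$ with $g_i:\mathbb R^n\to\mathbb R$ convex, and put $g=\max_ig_i$. Let $S_i\supset\{g_i\le0\}$ be the separating set obtained by linearizing $g_i$; for affine $g_i$ the two sets coincide. With $v_i=z-P_{S_i}(z)$, the circumcenter step is
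$$T(z)=z-\frac{\sum_i\|v_i\|^2}{\|\sum_iv_i\|^2}\sum_iv_i,$$
and $T(z)=z$ if all $v_i$ vanish. This is the projection of $z$ onto the set $\{y:\sum_i\langle v_i,y-z+v_i\rangle\le0\}$, which contains $C$. Thus
$$\|T(z)-x\|\le\|z-x\|\qquad\text{for all }x\in C.\tag{5.1}$$

**Algorithm ECM** ([4, Algorithm 2]). Take $z^0\in\mathbb R^n$, $\theta>0$, a point $w$ with $g(w)<0$, and $\beta_k>0$ with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. For $k\ge0$:

1. Let $y^k$ be the first point $y$ among $z^k,T(z^k),T^2(z^k),\dots$ with
$$g(y)\le0\qquad\text{or}\qquad\frac{g(y)\|y-w\|}{g(y)-g(w)}\le\theta\beta_k.$$
2. Put $\alpha_k=\beta_k/\max\{1,\|F(y^k)\|\}$ and $z^{k+1}=T(y^k-\alpha_kF(y^k))$.
3. Output $x^{k+1}=\sum_{j\le k}\alpha_jy^j\big/\sum_{j\le k}\alpha_j$.

Convexity of $g$ on the segment from $y^k$ to $w$ gives $\operatorname{dist}(y^k,C)\le\theta\beta_k$. We consider infinite runs and omit the stopping test $z^{k+1}=y^k$ of [4]. In the counterexample below, that test could only return an infeasible point.

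### 5.2. Convergence analysis

Fix a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Assumption 5.1.** $F$ is continuous on $\mathbb R^n$ and monotone on $C$, $\operatorname{SOL}(F,C)\ne\emptyset$, and
$$\|F(x)-F(P_Cx)\|\le\omega(\operatorname{dist}(x,C))\qquad\text{whenever }\operatorname{dist}(x,C)\le1.$$

**Theorem 5.2.**

- (i) If $\sum_k\beta_k\,\omega(\beta_k)<\infty$ and Assumption 5.1 holds, then $\{x^k\}$ converges to a solution.
- (ii) Suppose that $\sum_k\beta_k\,\omega(\beta_k)=\infty$ and $\beta_k/2\le\beta_{k+1}\le\beta_k$ for all $k$. For every $\theta>0$ there is an instance satisfying Assumption 5.1 and the coerciveness condition on which $\{x^k\}$ does not converge. In it, $C$ is a polytope in $\mathbb R^3$ and $F$ is constant on $C$.

*Proof.* (i) Put $\hat y^k=P_C(y^k)$. For $x\in C$ and $k$ so large that $\theta\beta_k\le1$, monotonicity on $C$ gives
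$$\langle F(y^k),y^k-x\rangle\ge\langle F(x),\hat y^k-x\rangle-\theta\beta_k\|F(y^k)\|-\omega(\theta\beta_k)\|y^k-x\|.$$
Together with (5.1), this yields
$$\|y^{k+1}-x\|^2\le(1+\varepsilon_k)\|y^k-x\|^2+\varepsilon_k-2\alpha_k\langle F(x),\hat y^k-x\rangle,\tag{5.2}$$
where $\varepsilon_k=(1+2\theta)\beta_k^2+\beta_k\omega(\theta\beta_k)$. By concavity of $\omega$, the sequence $\{\varepsilon_k\}$ is summable.

The rest is the usual ergodic argument [7, 19]. For a solution $x$, the last term in (5.2) is nonpositive, so $\|y^k-x\|$ converges. Hence $\{y^k\}$ is bounded and $\sum\alpha_k=\infty$.

Now sum (5.2) for an arbitrary $x\in C$ and divide by $\sum_{j\le k}\alpha_j$. Since $y^k-\hat y^k\to0$, every cluster point $\bar x$ of $\{x^k\}$ lies in $C$ and satisfies $\langle F(x),x-\bar x\rangle\ge0$ for all $x\in C$. Letting $x$ tend to $\bar x$ along segments shows that $\bar x$ is a solution.

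If $\bar x$ and $\tilde x$ are two cluster points, then $\|y^k-\bar x\|^2-\|y^k-\tilde x\|^2$ converges. So $\langle y^k,\bar x-\tilde x\rangle$ converges, and so does its average $\langle x^k,\bar x-\tilde x\rangle$. This forces $\bar x=\tilde x$.

(ii) Take unit vectors $a_1,a_2\in\mathbb R^2$ with $\langle a_1,a_2\rangle=\gamma=1/20$. For $\xi\in\mathbb R^2$, put $r(\xi)=(\langle a_1,\xi\rangle,\langle a_2,\xi\rangle)$. Let
$$C=\{(\xi,t)\in[-2,2]^3:\ r_1(\xi)\le0,\ r_2(\xi)\le0\},$$
described by eight affine inequalities with unit normals, and fix $w\in\operatorname{int}C$. Let $c$ satisfy $r(c)=(2,1)$, and define
$$F(\xi,t)=\big(-\epsilon c,\ -\phi(r_1(\xi))\big).$$
Here $\epsilon>0$ is small. The continuous function $\phi$, chosen below, vanishes for $s\le0$ and satisfies $|\phi(s)|\le\min\{1/2,\omega(s)\}$ for $s>0$.

Assumption 5.1 holds because $C$ is compact and $r_1(\xi)\le\operatorname{dist}((\xi,t),C)$. Also $\|F\|\le1$, so $\alpha_k=\beta_k$. We start at $z^0=0$.

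*The planar recursion.* Suppose a point of the cube has residuals $h=r(\xi)$ with $h_1,h_2>0$. Then $T$ leaves its last coordinate unchanged and replaces its residuals by
$$\Theta(h)=\frac{\gamma(h_1^2-h_2^2)}{h_1^2+h_2^2+2\gamma h_1h_2}\,(h_2,-h_1).$$
Define $\xi^0=0$ and $r(\xi^{k+1})=\Theta\big(r(\xi^k)+\epsilon\beta_k(2,1)\big)$. If $\|r(\xi^k)\|_\infty\le\epsilon\beta_k/4$, the argument of $\Theta$ lies in $\epsilon\beta_k\big([\frac74,\frac94]\times[\frac34,\frac54]\big)$. Therefore
$$\|r(\xi^{k+1})\|_\infty\le\tfrac9{80}\epsilon\beta_k\le\tfrac14\epsilon\beta_{k+1},\qquad r_1(\xi^{k+1})\ge\kappa\epsilon\beta_{k+1},$$
with an absolute constant $\kappa>0$. By induction, $s_k=r_1(\xi^k)$ satisfies
$$\kappa\epsilon\beta_k\le s_k\le\epsilon\beta_k/4\qquad(k\ge1).\tag{5.3}$$

Choose $\epsilon$ so small that all $\xi^k$ and $\xi^k+\epsilon\beta_kc$ lie in $[-2,2]^2$, and that $\sqrt3\,\epsilon\le\theta|g(w)|$. Then each point $(\xi^k,t)$ with $0\le t\le1$ passes the test in Step 1 of the algorithm. As long as the last coordinate stays in $[0,1]$, the run is thus
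$$y^k=z^k=(\xi^k,t_k),\qquad t_{k+1}=t_k+\beta_k\phi(s_k).$$
The numbers $s_k$ do not depend on $\phi$. By (5.3) and concavity, $\sum_k\beta_k\omega(s_k)=\infty$.

*The choice of $\phi$.* We construct disjoint intervals $I_j=(l_j,u_j)$, with $l_j>0$, decreasing to $0$. Put
$$\phi_j(s)=\omega(\operatorname{dist}(s,\mathbb R\setminus I_j)),\qquad m_j=\sum_k\beta_k\phi_j(s_k).$$
Each $m_j$ is a finite sum. Start with $u_1>0$ such that $\omega(u_1)\le1/2$.

Given $u_j$, monotone convergence shows that $m_j\to\infty$ as $l_j\to0$. Fix $l_j$ with $m_j\ge1$, and let $k_j$ be the last index with $s_k\in I_j$. Choose $K_j>k_j$ and then $u_{j+1}>0$ with
$$\sum_{k\le k_j}\beta_k\le\frac1j\sum_{k\le K_j}\beta_k,\qquad u_{j+1}<\min\{l_j,s_1,\dots,s_{K_j}\}.$$
The function $\phi=\sum_j(-1)^{j+1}\phi_j/m_j$ has the required properties.

Over the indices with $s_k\in I_j$, the coordinate $t_k$ moves monotonically from $0$ to $1$ if $j$ is odd, and back to $0$ if $j$ is even. It then stays constant through index $K_j$. In particular, it never leaves $[0,1]$. The last coordinate of $x^{K_j+1}$ is within $1/j$ of $1$ for odd $j$, and of $0$ for even $j$. Hence $\{x^k\}$ does not converge.

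Finally, add $I-P_B$ to $F$, where $B$ is a ball containing all points within distance $1$ of the cube. This gives coerciveness and changes neither the run nor Assumption 5.1. ∎

**Remark 5.3.**

1. For $\beta_k=(k+1)^{-a}$ with $1/2<a\le1$, and $\omega(t)=Mt^\nu$ with $M>0$ and $0<\nu\le1$, convergence is guaranteed exactly when $a(1+\nu)>1$. For the choice $a=0.9$ in [4], this means $\nu>1/9$.
2. The condition on $\omega$ disappears after a small change in the method. When $y^k\notin C$, evaluate $F$ in Step 2 at the feasible point
$$y^k+\frac{g(y^k)}{g(y^k)-g(w)}(w-y^k).$$
Taking this point as $\hat y^k$, the proof of (i) applies with no term in $\omega$. Exactly feasible auxiliary points are also used in [9].

## 6. Concluding remarks

For continuous operators on a compact feasible set, paramonotonicity on $C$ and paramonotonicity on $\mathbb R^n$ describe the same variational inequalities. For monotonicity, in dimension at least two, the two classes of restrictions to $C$ agree exactly when the boundary of $C$ contains no segment. The convergence theorem for the explicit circumcenter method therefore needs global monotonicity, the summability condition in Theorem 5.2, or another safeguard such as the one in Remark 5.3.

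Our general extensions are nonconstructive, and the formula in Theorem 4.6 uses $P_C$. It would be useful to find extensions that can be evaluated with separating halfspaces alone. We also leave open whether Theorem 4.2 has an infinite-dimensional counterpart.

## References

1. D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. Lond. Math. Soc. 114 (2017); arXiv:1507.03931.
2. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
3. H. H. Bauschke and X. Wang, *Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory*, arXiv:0807.1257.
4. R. Behling, Y. Bello-Cruz, A. N. Iusem, D. Liu and L.-R. Santos, *On circumcentered direct methods for monotone variational inequality problems*, arXiv:2506.17814.
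5. J. Y. Bello Cruz and A. N. Iusem, *Convergence of direct methods for paramonotone variational inequalities*, Comput. Optim. Appl. 46 (2010).
6. J. Y. Bello Cruz and A. N. Iusem, *An explicit algorithm for monotone variational inequalities*, Optimization 61 (2012).
7. R. E. Bruck, *On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space*, J. Math. Anal. Appl. 61 (1977).
8. D. C. Cox and J. H. B. Kemperman, *Sharp bounds on the absolute moments of a sum of two i.i.d. random variables*, Ann. Probab. 11 (1983).
9. R. Díaz Millán, *A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence*, arXiv:2606.17640.
10. H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. 15 (1964).
11. S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988).
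12. M. Fukushima, *A relaxed projection method for variational inequalities*, Math. Program. 35 (1986).
13. A. N. Iusem, *On some properties of paramonotone operators*, J. Convex Anal. 5 (1998).
14. B. Kirchheim, E. Spadaro and L. Székelyhidi Jr., *Equidimensional isometric maps*, Comment. Math. Helv. 90 (2015); arXiv:1408.6737.
15. J.-E. Martínez-Legaz and B. F. Svaiter, *Monotone operators representable by l.s.c. convex functions*, Set-Valued Anal. 13 (2005).
16. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962).
17. G. J. Minty, *On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions*, Bull. Amer. Math. Soc. 76 (1970).
18. C. Mudarra, *The sharp Whitney extension theorem for convex $C^1$ Lipschitz functions*, arXiv:2602.05642.
19. G. B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl. 72 (1979).
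20. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
21. J.-P. Vial, *Strong convexity of sets and functions*, J. Math. Econom. 9 (1982).
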